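# Excitation of control-affine systems at runtime: the sharp trade-off between dither amplitude and sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for bilinear Koopman surrogates of control-affine systems depend on the smallest singular value of an input-data matrix. Schmitz et al. showed how to maximize this value for freely chosen inputs and bounded it by subspace angles for sequentially collected ones. At runtime, however, a controller may dictate the input up to a small dither. In this paper, we determine how much excitation can be guaranteed against every causal controller. For $m\ge2$ inputs, $\ell+1>m$ samples, and a dither using a fraction $\delta$ of the input bound, the optimal order is $\delta^{\ell/(\ell-m+1)}$. A simple eigenvector rule attains it, and we construct a controller against which no rule does better. For inputs in the unit ball, the two bounds coincide up to an absolute constant multiplying $\delta$, uniformly in $m$ and $\ell$. In particular, as $\delta\to0$, excitation proportional to $\delta$ requires on the order of $m\log(1/\delta)$ samples. Moreover, we transfer the bounds to the identification error and solve the drift-free problem with $m$ samples exactly.

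## 1. Introduction

A model identified from data is only as reliable as the experiment behind it. Rank conditions decide whether a model is identifiable, while singular values quantify its sensitivity to noise [4]. For control-affine systems, these singular values enter the error bounds of bilinear and kernel extended dynamic mode decomposition (EDMD) [3], and thereby the guarantees for data-driven predictive control [11].

Schmitz et al. [12] studied the corresponding design problem. They bounded the smallest singular value of the input-data matrix from above and constructed inputs attaining the bound. For use at runtime, they derived a lower bound from the subspace angles of $m+1$ inputs, and they observed that further samples cannot decrease the singular value. Two questions remain: how much can any runtime rule guarantee if it may only slightly alter a controller's input, and how much is each further sample worth?

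Existing results do not answer these questions. Online experiment design for linear systems uses full authority over the input to ensure a rank condition [14] or, with growing amplitudes, a prescribed singular value [15]. Small random dithers are known to be exciting in the long run [10], and in a scalar loop the information is quadratic in the amplitude [16]. Kannan et al. [7] proved linear growth of the smallest Gramian eigenvalue for randomly perturbed adversarial regressors after an initial phase. The small-ball method of Simchowitz et al. [13] needs an initial phase of the order of the dimension times a logarithm. These statements on dithers are probabilistic and concern sufficiently large samples. To our knowledge, the optimal guarantee for a given sample size has not been determined.

In this article, we determine it for all input dimensions $m\geq2$ and all sample sizes $\ell+1>m$. Section 2 formulates the problem. Section 3 shows that the optimal order in the relative dither amplitude $\delta$ is $\delta^{\ell/(\ell-m+1)}$. Thus, $m+1$ samples guarantee only the order $\delta^m$, and one more sample improves this to $\delta^{(m+1)/2}$. No fixed number of samples gives the order $\delta$, although $m+1$ samples do if the controller's inputs are known in advance. Section 4 treats the identification error, and Section 5 solves a special case exactly.

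Several ingredients have precedents. Selecting data along the least excited direction is used in sensor placement [5]. Our potential function is a log-determinant version of those in spectral sparsification [1, 2]. Regressors that react to past noise appear in an example of Lai and Wei [8], and geometrically growing regressors appear in bandit lower bounds [9]. The sequence of plane rotations in our controller is inspired by the geometric mean decomposition [6].

**Notation**: The Euclidean and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. The eigenvalues of a symmetric matrix $S$ are $\lambda_1(S)\le\lambda_2(S)\le\cdots$, and $\preceq$ is the semidefinite order. We write $\sigma_{\min}(A)$ for the smallest singular value, $A^\dagger$ for the Moore–Penrose inverse, and $\mathbf 1$ for the all-ones vector. Logarithms are natural.

## 2. Motivation and problem formulation

### 2.1. Affine data fitting

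As in [12], we identify $M=[\,g_0(x)\ \ G(x)\,]\in\mathbb R^{n\times(m+1)}$ at a state $x$ from measurements

$$y_j=g_0(x)+G(x)u_j+\varepsilon_j,\qquad \|u_j\|\le r_u,\qquad j=0,\dots,\ell. \tag{1}$$

The input-data matrix is

$$V=\begin{bmatrix}1&\cdots&1\\ u_0&\cdots&u_\ell\end{bmatrix}\in\mathbb R^{(m+1)\times(\ell+1)}.$$

If $V$ has full row rank, the least-squares error equals $[\varepsilon_0\ \cdots\ \varepsilon_\ell]V^\dagger$, so $\sigma_{\min}(V)$ should be large. By [12, Proposition 2.1],

$$\sigma_{\min}(V)\le\bar\sigma:=r_u\sqrt{\frac{\ell+1}{m}}. \tag{2}$$

### 2.2. Problem formulation: excitation at runtime

Throughout, let $\ell\ge m\ge2$, $r_u>0$, and $\delta\in(0,1]$.

> **Runtime excitation problem.** For $j=0,\dots,\ell$:
>
> 1. A *controller*, which knows $u_0,\dots,u_{j-1}$, announces a nominal input $a_j$ with $\|a_j\|\le(1-\delta)r_u$.
> 2. An *excitation rule*, which knows the past and $a_j$, selects a dither $d_j$ with $\|d_j\|\le\delta r_u$.
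> 3. The input $u_j=a_j+d_j$ is applied.
>
> A rule *guarantees* the level $\sigma$ if $\sigma_{\min}(V)\ge\sigma$ for every controller.

We work with the mean and the scatter matrix

$$\bar u_j=\frac1{j+1}\sum_{i=0}^ju_i,\qquad S_j=\sum_{i=0}^j(u_i-\bar u_j)(u_i-\bar u_j)^\top .$$

They satisfy $S_0=0$ and the standard recursion

$$S_j=S_{j-1}+\frac j{j+1}(u_j-\bar u_{j-1})(u_j-\bar u_{j-1})^\top. \tag{3}$$

**Lemma 2.1.** *We have $\sigma_{\min}^2(V)\ge\lambda_1(S_\ell)/(1+r_u^2)$.*

*Proof.* We may assume $\lambda:=\lambda_1(S_\ell)>0$. For $\alpha\in\mathbb R$ and $w\in\mathbb R^m$,

$$\Big\|V^\top\begin{bmatrix}\alpha\\ w\end{bmatrix}\Big\|^2\ge Q:=(\ell+1)\big(\alpha+\langle w,\bar u_\ell\rangle\big)^2+\lambda\|w\|^2 .$$

Since $\lambda\le\operatorname{tr}S_\ell\le(\ell+1)(r_u^2-\|\bar u_\ell\|^2)$, the Cauchy–Schwarz inequality gives

$$\alpha^2\le\Big(\frac1{\ell+1}+\frac{\|\bar u_\ell\|^2}\lambda\Big)Q\le\frac{r_u^2}{\lambda}Q.$$

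Adding $\|w\|^2\le Q/\lambda$ proves the claim. ∎

If all nominal inputs vanish, then (2), applied with the radius $\delta r_u$, shows $\sigma_{\min}(V)\le\delta\bar\sigma$. Without feedback, the order $\delta$ is attained by a rotated version of the simplex design of [12, Proposition 3.5].

**Proposition 2.2** (Known nominal inputs). *Let $\ell=m$, and let $a_0,\dots,a_m$ be fixed and known in advance. Then there are admissible dithers with $\sigma_{\min}(V)\ge\delta r_u/\sqrt{1+r_u^2}$.*

*Proof.* Let the columns of $W\in\mathbb R^{(m+1)\times m}$ be an orthonormal basis of $\{\mathbf 1\}^\perp$. Take a polar decomposition $[a_0\ \cdots\ a_m]W=PO$ with $P\succeq0$ and $O$ orthogonal. The columns of $[d_0\ \cdots\ d_m]:=\delta r_uOW^\top$ have norm at most $\delta r_u$, and

$$[u_0\ \cdots\ u_m]W=(P+\delta r_uI)O.$$

Hence $S_m=(P+\delta r_uI)^2\succeq\delta^2r_u^2I$, and Lemma 2.1 applies. ∎

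## 3. On excitation under feedback

In Subsection 3.1, we give a rule and its guarantee. In Subsection 3.2, we show that this guarantee is optimal up to constants. Both results involve the exponent

$$\kappa:=\frac{\ell}{\ell-m+1}\in(1,m].$$

### 3.1. Dithering along the least excited direction

Set $d_0=0$. For $j\ge1$, let $w_j$ be a unit eigenvector of $S_{j-1}$ for its smallest eigenvalue. Choose its sign and the dither such that

$$\langle w_j,a_j-\bar u_{j-1}\rangle\ge0,\qquad d_j=\delta r_uw_j. \tag{4}$$

This rule uses neither $\ell$ nor a model of the controller.

**Theorem 3.1** (Guaranteed excitation). *For every controller and every $\ell\ge m$, the rule (4) yields*

$$\sigma_{\min}(V)\ge\frac{\bar\sigma}{\sqrt{1+r_u^2}}\Big(\frac\delta7\Big)^{\kappa}.$$

*Proof.* Put $\beta=(7/\delta)^{2\kappa}$ and $\lambda=\lambda_1(S_\ell)$. By Lemma 2.1, it suffices to show $m\beta\lambda\ge(\ell+1)r_u^2$. This claim is invariant under scaling, so let $r_u=1$.

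For symmetric $S\in\mathbb R^{m\times m}$, define

$$\Psi(S)=\max_{z<\lambda_1(S)}\Big\{m\beta z+\log\det\big(\beta(S-zI)\big)\Big\}.$$

The expression in braces tends to $-\infty$ at both ends of the interval. Hence a maximizer $z$ exists, and it satisfies $\operatorname{tr}(S-zI)^{-1}=m\beta$. In particular, $(\lambda_1(S)-z)^{-1}\ge\beta$ and $\Psi(0)=-m$.

In the first step, we bound $\Psi(S_\ell)$ from below. Let $z$ be the maximizer for $S_{j-1}$. It is feasible for $S_j$, and $(S_{j-1}-zI)^{-1}\succeq\beta w_jw_j^\top$. By (4), we have $\langle w_j,u_j-\bar u_{j-1}\rangle\ge\delta$. Thus, (3) and the matrix determinant lemma give

$$\Psi(S_j)-\Psi(S_{j-1})\ge\log\Big(1+\frac j{j+1}\beta\delta^2\Big)\ge\log\frac{\beta\delta^2}2 .$$

Summation yields

$$\Psi(S_\ell)\ge-m+\ell\log\frac{\beta\delta^2}{2}. \tag{5}$$

In the second step, we bound $\Psi(S_\ell)$ from above. Let $z$ be the maximizer for $S_\ell$, and set $s=\beta(\lambda-z)>0$ and $A=\beta(\ell+1)/(m-1)\ge1$. Using $\operatorname{tr}S_\ell\le\ell+1$ and the concavity of the logarithm, we find

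$$\begin{aligned}
\Psi(S_\ell)&=m\beta\lambda-ms+\log s+\sum_{i=2}^m\log\big(s+\beta(\lambda_i(S_\ell)-\lambda)\big)\\
&\le m\beta\lambda+(\log s-s)+(m-1)\big(\log(s+A)-s\big)\\
&\le m\beta\lambda-1+(m-1)\log A\\
&\le m\beta\lambda+(m-1)\log\beta+\ell+1-m .
\end{aligned}$$

The last line uses $\log t\le t-1$ with $t=(\ell+1)/(m-1)$. We combine this with (5) and the identity $(\ell-m+1)\log\beta=\ell\log(49/\delta^2)$. Since $\log(49/2)>3$ and $\ell\ge2$,

$$m\beta\lambda\ge\ell\log\frac{49}2-(\ell+1)\ge2\ell-1\ge\ell+1 .\qquad∎$$

### 3.2. A limit for every excitation rule

The following theorem is our main result. It holds for each individual dither sequence, so it also covers randomized rules and rules that know the controller.

**Theorem 3.2** (Limit of runtime excitation). *Let $\ell\ge m\ge2$, $r_u>0$, and $\delta\in(0,1]$ be given.*

*(i) There is a controller such that, for all admissible dithers,*

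$$\sigma_{\min}(V)\le\bar\sigma\,(9\delta)^\kappa .$$

*(ii) There is a linear time-varying controller $a_j=\sum_{i<j}f_{ji}u_i$, with fixed scalars $f_{ji}$, which respects the bound on the nominal inputs and yields $\sigma_{\min}(V)\le\sqrt m\,\bar\sigma\,(9\delta)^\kappa$ for all admissible dithers.*

The proof is given in the Appendix. Together, the two theorems determine both the required amplitude and the required sample size.

**Corollary 3.3** (Amplitude and sample size). *Let $r_u\le1$ and $0<\gamma<1/10$.*

*(i) To guarantee the level $\gamma\bar\sigma$, the condition $\delta\ge\frac19\gamma^{1/\kappa}$ is necessary, and $\delta\ge10\gamma^{1/\kappa}$ is sufficient.*

*(ii) To guarantee the level $\gamma\delta\bar\sigma$, the first of the following conditions is necessary, and the second is sufficient:*

$$\frac{\ell-m+1}{m-1}\ge\frac{\log(1/(9\delta))}{\log(9/\gamma)},\qquad\quad\frac{\ell-m+1}{m-1}\ge\frac{\log(7/\delta)}{\log(1/(10\gamma))}.$$

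*Proof.* Since $7\sqrt2<10$, the best guaranteed level lies between $\frac{\delta}{10}(\delta/7)^{\kappa-1}\bar\sigma\ge(\delta/10)^\kappa\bar\sigma$ and $9\delta(9\delta)^{\kappa-1}\bar\sigma$. Solve for $\delta$ and for $1/(\kappa-1)=(\ell-m+1)/(m-1)$, respectively. ∎

**Remark 3.4** (Subspace angles). The lower bound on $\sigma_{\min}^2(V)$ in [12, Theorem 3.6] contains the squared norm of a shortest input and $m-1$ factors $1-\cos\theta$. If this norm and the angles are of order $\delta$ and the prefactor is of order one, it certifies $\sigma_{\min}(V)\gtrsim\delta^m$. By Theorem 3.2, no rule guarantees a better order with $m+1$ samples, whichever estimate is used to analyze it.

The benefit of further samples, noted qualitatively in [12, Remark 3.7], is described by $\kappa$. For $m=6$, the input dimension of the rigid body in [12, Section 5.1], the optimal orders are as follows.

| samples $\ell+1$ | 7 | 8 | 9 | 11 | 16 |
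|---|---|---|---|---|---|
| order as $\delta\to0$ | $\delta^6$ | $\delta^{7/2}$ | $\delta^{8/3}$ | $\delta^2$ | $\delta^{3/2}$ |

## 4. Error bounds for data fitting and bilinear EDMD

The loss in Theorem 3.2 cannot be avoided by replacing least squares with another estimator.

**Proposition 4.1** (Identification error). *Let the disturbances in (1) satisfy $\frac1{\ell+1}\sum_j\|\varepsilon_j\|^2\le r_\varepsilon^2$.*

*(i) For every controller, the rule (4) and the least-squares estimator $\widehat M$ yield*

$$\|\widehat M-M\|_2\le\frac{r_\varepsilon\sqrt{m(1+r_u^2)}}{r_u}\Big(\frac7\delta\Big)^\kappa.$$

*(ii) Consider the controller of Theorem 3.2 (i). For every deterministic rule, which may also use past outputs, and every deterministic estimator $\widehat M$, there are $M\in\mathbb R^{n\times(m+1)}$ and admissible disturbances with*

$$\|\widehat M-M\|_2\ge\frac{r_\varepsilon\sqrt m}{r_u}\Big(\frac1{9\delta}\Big)^\kappa .$$

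*If $\|\varepsilon_j\|\le r_\varepsilon$ is required for each $j$, then (i) is unchanged, and (ii) holds with the additional factor $(\ell+1)^{-1/2}$.*

*Proof.* The least-squares error is at most $r_\varepsilon\sqrt{\ell+1}/\sigma_{\min}(V)$, so (i) follows from Theorem 3.1.

For (ii), run the experiment with all outputs equal to zero. This determines $V$ and $\widehat M$. Choose a unit vector $\zeta$ with $\|V^\top\zeta\|=\sigma_{\min}(V)$, and let $L$ be the claimed lower bound. The two models $M_\pm=\pm Le_1\zeta^\top$ produce these zero outputs under the disturbance matrices $-M_\pm V$. By Theorem 3.2, their Frobenius norm is

$$L\sigma_{\min}(V)\le r_\varepsilon\sqrt{\ell+1},$$

so both are admissible. Since $\|M_+-M_-\|_2=2L$, the error is at least $L$ for one of the models. Dividing $L$ by $\sqrt{\ell+1}$ ensures $\|\varepsilon_j\|\le r_\varepsilon$ for each $j$. ∎

**Remark 4.2** (Flexible sampling). The kernel EDMD bounds of [11, 12] contain the factor $\max_i\|V_i^\dagger\|_2$, where $V_i$ belongs to the $i$th cluster of states. Assign each visited state to one cluster and run a separate copy of (4) for each cluster. Once every cluster contains at least $\ell+1$ samples, Theorem 3.1 gives

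$$\max_i\|V_i^\dagger\|_2\le\sqrt{1+r_u^2}\;\bar\sigma^{-1}(7/\delta)^\kappa .$$

This holds regardless of the number of clusters and the order of the visits. Our optimality statement concerns this factor, not the full kernel EDMD error.

## 5. Application: drift-free systems with minimal data

If $g_0$ is known or zero, then $m$ samples suffice, and the relevant matrix is $U_m=[u_1\ \cdots\ u_m]$. We run the protocol of Subsection 2.2 for $j=1,\dots,m$. In this case, the problem has an exact solution.

**Proposition 5.1** (Exact value). *Let $K=(1-\delta)/\delta$. The largest level of $\sigma_{\min}(U_m)$ that a rule can guarantee is*

$$\frac{\delta r_u}{\sqrt{1+K^2+\dots+K^{2(m-1)}}}.$$

*Proof.* By scaling, let $r_u=1$. The controller $a_1=0$, $a_j=-Kd_{j-1}$ is admissible and gives $\sum_{j=1}^mK^{m-j}u_j=d_m$. Hence no larger level is possible.

For the converse, set $\chi_j=\delta^2/(1+K^2+\dots+K^{2(j-1)})$, so that

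$$\delta^2/\chi_{j+1}=1+(1-\delta)^2/\chi_j.$$

We ensure $U_j^\top U_j\succeq\chi_jI$ for $U_j=[u_1\ \cdots\ u_j]$ by induction. For $j=1$, choose $\|d_1\|=\delta$ with $\langle d_1,a_1\rangle\ge0$.

Let $j<m$ and $\chi=\chi_{j+1}\le\chi_j$. Write $a_{j+1}=U_jp+a_\perp$ with $a_\perp\perp\operatorname{ran}U_j$. Then $\chi_j\|p\|^2\le(1-\delta)^2$, and thus $\chi(1+\|p\|^2)\le\delta^2$. The vector $f=\chi U_j(U_j^\top U_j)^{-1}p$ satisfies

$$U_j^\top f=\chi p,\qquad\|f\|^2\le\chi\|p\|^2\le\delta^2.$$

Choose $f_\perp\perp\operatorname{ran}U_j$ with $\|f_\perp\|^2=\delta^2-\|f\|^2$ and $\langle f_\perp,a_\perp\rangle\ge0$, and set $d_{j+1}=f_\perp-f$. For $\xi\in\mathbb R^j$, $s\in\mathbb R$, and $\zeta=\xi+sp$, we obtain

$$\begin{aligned}
\|U_j\xi+su_{j+1}\|^2&\ge\|U_j\zeta-sf\|^2+s^2\|f_\perp\|^2\\
&=\|U_j\zeta\|^2-2s\chi\langle\zeta,p\rangle+s^2\delta^2\\
&\ge\chi\big(\|\zeta-sp\|^2+s^2\big)=\chi\big(\|\xi\|^2+s^2\big).\qquad∎
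\end{aligned}$$

The worst-case controller here is the deadbeat feedback $a_j=-Kx_j$ for the plant $x_{j+1}=Kx_j+u_j$, $x_1=0$. As $m$ grows, the guaranteed level decays exponentially for $\delta<1/2$, decays like $m^{-1/2}$ for $\delta=1/2$, and stays bounded away from zero for $\delta>1/2$.

## 6. Conclusions

We showed that a dither of relative amplitude $\delta$ can guarantee excitation of order $\delta^{\ell/(\ell-m+1)}$ against all causal controllers, and no more. An eigenvector rule attains this order, and the same exponent governs the worst-case identification error. The limit is a worst-case statement, so a particular controller may permit better excitation. We have not optimized the constants $7$ and $9$, and the exact value of the affine problem remains open.

## 7. Appendix

We first record how feedback with gain $\omega$ attenuates the new information in a sample, and then prove Theorem 3.2.

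**Lemma 7.1.** *Let $p,f\in\mathbb R^m$, $\omega>0$, and $v=\omega p+f$. Then $b=(p+\omega v)/\sqrt{1+\omega^2}$ and $z=f/\sqrt{1+\omega^2}$ satisfy*

$$pp^\top+vv^\top=bb^\top+zz^\top,\qquad\|b\|^2\le\|p\|^2+\|v\|^2,\qquad\|z\|\le\|f\|/\omega .$$

*Proof.* Since $z=(v-\omega p)/\sqrt{1+\omega^2}$, the matrix $[b\ \ z]$ equals $[p\ \ v]$ times an orthogonal $2\times2$ matrix. This gives the identity, and taking traces gives the first inequality. The second is immediate. ∎

*Proof of Theorem 3.2.* Put $\eta=(9\delta)^\kappa$. If $\eta\ge\delta$, the controller $a_j\equiv0$ gives $\sigma_{\min}(V)\le\delta\bar\sigma\le\eta\bar\sigma$, which proves both parts. So let $\eta<\delta$, which implies $\delta<1/9$.

The controller starts with $a_0=0$. Define

$$v_t=u_t-u_0,\qquad H_t=\sum_{s=1}^tv_sv_s^\top .$$

Applying $V^\top$ to the vectors $(-\langle w,u_0\rangle,w)$ with $\|w\|=1$ shows

$$\sigma_{\min}^2(V)\le\lambda_1(H_\ell). \tag{6}$$

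To bound $\lambda_1(H_\ell)$, we measure inputs in units of $\frac23r_u$. Then the dithers and $u_0$ are bounded by $\rho:=\frac32\delta<\frac16$, and nominal inputs of norm at most $\frac43$ are admissible. Moreover, $\eta=(6\rho)^\kappa<\rho$. For $t=1,\dots,\ell$, set

$$\theta_t=\frac{\ell-t+1}{\ell},\qquad\eta_t=\eta\sqrt{\theta_t}.$$

The controller will confine $H_\ell$ to $m-1$ rank-one terms plus a small remainder.

**Step 1: the controller.** The controller stores a number $\mu\ge0$, a matrix $Y\succeq0$, a vector $c$, a list $\mathcal B$ of vectors, and a number $\xi_t>0$. Initially, $\mu=0$, $Y=0$, $c=0$, $\xi_0=\eta$, and the list is empty. After round $t\geq 1$, it will have ensured

$$H_t\preceq\mu I+Y+cc^\top+\sum_{b\in\mathcal B}bb^\top,\qquad\|c\|\le\xi_t,\qquad\xi_t\ge\eta_t. \tag{7}$$

In particular, $\xi_{t-1}\ge\eta_t$ at the start of every round $t$.

Let $N_t$ be the length of $\mathcal B$ after round $t$, with $N_0=0$, and put $\nu_t=m-N_t$. Step 2 shows that $\nu_t\ge2$ after each completed round, so the next round is well defined.

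Round $t$ begins with a *reset*: if $\|Y\|_2\le2\operatorname{tr}Y/\nu_{t-1}$, replace $(\mu,Y)$ by $(\mu+\|Y\|_2,0)$. This preserves the matrix inequality in (7). Whether or not the replacement is made, we then have

$$\|Y\|_2\ge2\operatorname{tr}Y/\nu_{t-1}. \tag{8}$$

*Case A: $\rho\xi_{t-1}\le\eta_t$.* Set $\omega=\rho/\eta_t\ge1$ and announce

$$a_t=u_0+\omega c .$$

This is admissible because $\|a_t\|\le\rho+1$. Since $v_t=\omega c+d_t$, Lemma 7.1 gives $cc^\top+v_tv_t^\top=bb^\top+zz^\top$ with $\|z\|\le\eta_t$. As $\rho=\omega\eta_t\le\omega\xi_{t-1}$,

$$\|b\|^2\le\xi_{t-1}^2+(\omega\xi_{t-1}+\rho)^2\le5\omega^2\xi_{t-1}^2 .$$

Replace $c$ by $b$ and $Y$ by $Y+zz^\top$. Put $\xi_t=\sqrt6\,\omega\xi_{t-1}$ and $\tau_t=0$. Then (7) holds, and $\operatorname{tr}Y$ has increased by at most $\eta_t^2$.

*Case B: $\rho\xi_{t-1}>\eta_t$.* Let $\tau_t=\|Y\|_2$, and let $w$ be a corresponding unit eigenvector of $Y$ with $\langle w,c\rangle\le0$. Set $\omega=1/\xi_{t-1}$ and announce

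$$a_t=u_0+\omega c+\sqrt2\rho w .$$

This is admissible because $\|a_t\|\le\rho+\sqrt{1+2\rho^2}<\frac43$. Lemma 7.1 gives $cc^\top+v_tv_t^\top=bb^\top+zz^\top$ with

$$z=\alpha(\sqrt2\rho w+d_t),\qquad\alpha=(1+\omega^2)^{-1/2}\le\xi_{t-1}.$$

In particular, $\|z\|^2\le6\rho^2\xi_{t-1}^2$.

If $\tau_t>0$, apply Lemma 7.1 once more, with $p=\sqrt{\tau_t}\,w$, $f=\alpha d_t$, and the gain $\sqrt2\alpha\rho/\sqrt{\tau_t}$. This yields vectors $\tilde c,\tilde z$ with

$$\tau_tww^\top+zz^\top=\tilde c\tilde c^\top+\tilde z\tilde z^\top,\qquad\|\tilde c\|^2\le\tau_t+6\rho^2\xi_{t-1}^2,\qquad\|\tilde z\|^2\le\tau_t/2 .$$

If $\tau_t=0$, the same holds with $\tilde c=z$ and $\tilde z=0$.

Append $b$ to $\mathcal B$, replace $c$ by $\tilde c$, and replace $Y$ by $Y-\tau_tww^\top+\tilde z\tilde z^\top\succeq0$. Put

$$\xi_t=\rho\,\xi_{t-1}\sqrt{6+\tau_t/\eta_t^2}.$$

Since $\rho\xi_{t-1}>\eta_t$, we have $\|\tilde c\|\le\xi_t$ and $\xi_t\ge\eta_t$. Thus (7) holds, and $\operatorname{tr}Y$ has decreased by at least $\tau_t/2$.

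**Step 2: the list grows slowly.** We claim that

$$N_t<\frac{(m-1)t}{\ell},\qquad t=1,\dots,\ell. \tag{9}$$

The trace of $Y$ starts at zero and stays nonnegative. It increases only in Case A, by at most $\eta^2$ per round. Hence $\sum_{s\le t}\tau_s\le2t\eta^2$, and the inequality of arithmetic and geometric means gives

$$\prod_{s\le t}\big(6+\tau_s/\eta^2\big)\le8^t.$$

By the definitions in Step 1,

$$\frac{\xi_s^2}{\xi_{s-1}^2}\le\frac{\rho^2}{\theta_s}\Big(6+\frac{\tau_s}{\eta^2}\Big)\cdot\begin{cases}\eta^{-2}&\text{in Case A},\\ 1&\text{in Case B}.\end{cases}$$

Case A occurs $t-N_t$ times in the first $t$ rounds. Multiplying these inequalities and using $\xi_t^2/\xi_0^2\ge\theta_t$, we obtain

$$\eta^{2(t-N_t)}\le(8\rho^2)^t\,\theta_t^{-1}\prod_{s\le t}\theta_s^{-1}.$$

Since $t(\ell-t+1)\ge\ell$, we have $\theta_t^{-1}\le t<(3/2)^t$. Since $\theta_s^{-1}$ increases with $s$,

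$$\prod_{s\le t}\theta_s^{-1}\le\big(\ell^\ell/\ell!\big)^{t/\ell}<3^t .$$

Therefore $(6\rho)^{2\kappa(t-N_t)}=\eta^{2(t-N_t)}<(6\rho)^{2t}$. As $6\rho<1$, this means $\kappa(t-N_t)>t$, which is (9). In particular,

$$\nu_t\ge2\qquad\text{and}\qquad\nu_{t-1}\ge m\theta_t,\qquad t=1,\dots,\ell. \tag{10}$$

**Step 3: the remainder stays small.** Consider

$$\Gamma=\mu+\frac{2\operatorname{tr}Y}{\nu},$$

where $\nu$ is $m$ minus the current length of $\mathcal B$. Initially $\Gamma=0$, and it changes as follows.

- A reset does not increase $\Gamma$.
- In Case A, $\Gamma$ increases by at most $2\eta_t^2/\nu_{t-1}\le2\eta^2/m$, by (10).
- In Case B, (8) shows that the new trace is at most $(1-1/\nu_{t-1})\operatorname{tr}Y$. Since $\nu_t=\nu_{t-1}-1$, the value of $\Gamma$ does not increase.

Hence $\Gamma\le2\ell\eta^2/m$ after round $\ell$.

Let $E$ be the orthogonal complement of the final $c$ and all vectors in $\mathcal B$. By (10), $\dim E\ge\nu_\ell-1\ge\nu_\ell/2$. Averaging (7) over an orthonormal basis of $E$ gives

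$$\lambda_1(H_\ell)\le\mu+\frac{\operatorname{tr}Y}{\dim E}\le\Gamma\le\frac{2\ell\eta^2}m .$$

Returning to the original units and using (6), we conclude

$$\sigma_{\min}^2(V)\le\frac89\,r_u^2\,\frac\ell m\,\eta^2\le\bar\sigma^2(9\delta)^{2\kappa},$$

which proves (i).

**Step 4: a linear controller.** Omit the reset. In Case B, announce $a_t=u_0+\omega c$, so that $z=\alpha d_t$. Append $b$ to $\mathcal B$, replace $c$ by $z$, leave $Y$ unchanged, and define $\xi_t$ with $\tau_t=0$. Then (7) holds with $\mu=0$, and Step 2 remains valid.

The numbers $\xi_t$, the sequence of cases, and the gains no longer depend on the data. The updates of $c$ in Cases A and B are

$$c\leftarrow\frac{c+\omega v_t}{\sqrt{1+\omega^2}}\qquad\text{and}\qquad c\leftarrow\frac{v_t-\omega c}{\sqrt{1+\omega^2}},$$

respectively. Thus each $a_t$ is a linear combination of $u_0,\dots,u_{t-1}$ with fixed scalar coefficients.

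Since $\dim E\ge1$, (7) yields $\lambda_1(H_\ell)\le\operatorname{tr}Y\le\ell\eta^2$. In the original units, (6) gives $\sigma_{\min}(V)\le\frac23r_u\sqrt\ell\,\eta\le\sqrt m\,\bar\sigma\,(9\delta)^\kappa$, which proves (ii). ∎
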